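# Approximating power indices of source–sink planar path coalitional games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an edge path coalitional game the players are the edges of a network, and a coalition wins if it connects $s$ to $t$. We give fully polynomial randomized approximation schemes (FPRASs) for the Shapley and Banzhaf values of every edge, in this game and in its dual, when the network is undirected and can be drawn in the plane with $s$ and $t$ on a common face. On the same networks we obtain an FPRAS for the probability that an edge is critical under independent failures, whose exact computation is #P-hard. The main tool is an exchange inequality for pairs of percolation interfaces. On unrestricted undirected networks, an FPRAS for either value would give one for counting independent sets in bipartite graphs.

## 1 Introduction

Aziz and Sørensen [1] studied path coalitional games as a way of measuring how much each part of a network contributes to connecting a source to a sink. They named the nucleolus and the Shapley value as measures, and pointed to a link with network reliability. The nucleolus has since been shown to be computable in polynomial time [4, 9]. We consider the Shapley value and the closely related Banzhaf value.

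Both are probabilities that an edge is *critical*, meaning that the network works with the edge and fails without it. Sampling estimates them up to a small additive error. But the values can be exponentially small. On a single long path, for instance, every Banzhaf value is. To compare edges, or to divide a budget in proportion to their importance, one needs a small relative error.

An approximation scheme for reliability does not provide this, because the probability of being critical is a difference of two reliabilities that may almost cancel. The event is also not monotone: it asks for a working path and a failed cut through the same edge.

We solve the problem for *source–sink planar* networks, the undirected networks that are planar after an edge $st$ is added. They include the series-parallel networks of [1], and grids with both terminals on the boundary.

**Contribution:**

- We give an FPRAS for the Shapley and Banzhaf values of edge path coalitional games and their duals on source–sink planar networks. It extends to the probability that an edge is critical under arbitrary independent failure probabilities (Theorem 2).
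- This follows from an FPRAS for the probability that two walks follow disjoint routes to two targets in a randomly switched network, under a condition that planarity guarantees (Theorem 1). The key step is an exchange inequality (Lemma 1).
- On general undirected networks, approximating either value is #BIS-hard (Proposition 1).

## 2 Related work

Additive approximations are known for power indices in general [2] and for $s$-$t$ connectivity in particular [3]. On directed graphs even deciding whether a Shapley value is positive is NP-complete, so there is no FPRAS unless NP $\subseteq$ BPP [13]. We know of no earlier relative approximation on source–sink planar networks.

In reliability theory, the probability that an edge is critical is its Birnbaum importance [6]. Provan [16] proved that two-terminal reliability is #P-hard on source–sink planar graphs. Reliability equals the importance of an extra edge placed in series with the network, so exact importance is #P-hard there too. Feng and Guo [10] gave an FPRAS for reliability on directed acyclic graphs. A 2026 preprint of Feng, Fu and Guo, cited here from memory and not used, reports an FPRAS for reliability on all graphs and #BIS-hardness for unreliability. We claim nothing new about reliability itself.

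Several of our ingredients are borrowed:

- Giving weights to partial solutions and learning the weights in stages is the method of Jerrum, Sinclair and Vigoda [12].
- The description of planar subgraphs by boundary curves is classical [5].
- Swapping explored parts of two random configurations is a known technique in percolation [11].
- Lemma 1 combines rerouting in the style of Pym [18] with entropy counting in the style of Shearer [7].
- Proposition 1 adapts a reduction of Provan and Ball [17].

## 3 Preliminaries

### 3.1 Games

Let $G=(V,E)$ be an undirected multigraph with $m$ edges, in which two distinct vertices $s$ and $t$ are connected.

**Definition 1 (Path game and dual).** The *edge path coalitional game* (EPCG) has player set $E$. It has $v(S)=1$ if $S$ contains an $s$-$t$ path and $v(S)=0$ otherwise. Its dual is $v^D(S)=1-v(E\setminus S)$.

A set $S\subseteq E-g$ is a *swing* for $g$ if $v(S+g)-v(S)=1$.

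### 3.2 Cooperative solutions

**Definition 2 (Importance and values).** Let each edge $h\ne g$ be present independently with probability $p_h$. The *importance* $I_g(p)$ is the probability that the present edges form a swing for $g$. If all $p_h$ equal $\tau$, we write $I_g(\tau)$. The *Banzhaf value* of $g$ is $I_g(1/2)$. The *Shapley value*, in Owen's form [15], is $\int_0^1 I_g(\tau)\,d\tau$.

Complementation within $E-g$ maps the swings of $v$ to those of $v^D$. Hence the two games have the same Banzhaf values and the same Shapley values.

An FPRAS returns, with probability at least $3/4$, an estimate within a factor $1\pm\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$. Taking medians reduces the failure probability. Logarithms are binary.

## 4 Linkages in switching networks

**Definition 3 (Switching network).** A *switching network* is a finite directed multigraph, possibly with loops, whose arcs are called *links*. Each node is of one of three kinds:

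- a *switch*, with two incoming and two outgoing links;
- an *entry*, with one outgoing link only;
- an *exit*, with one incoming link only.

Two entries $a_1,a_2$ are distinguished. A *configuration* $\omega\in\{0,1\}^n$ chooses, at each of the $n$ switches, one of the two bijections from its incoming to its outgoing links.

Configurations are uniformly random unless stated otherwise. We write $\mathrm{poly}$ for a quantity bounded by a fixed polynomial in the size of the network.

A *trail* is a directed walk, possibly of length zero, with no repeated link. It *traverses* a switch when it enters and then leaves it. For a family $\Gamma$ of link-disjoint trails, let $\mathrm{int}(\Gamma)$ be the set of switches traversed. We say that $\omega$ *realizes* $\Gamma$ if every traversal agrees with $\omega$.

Two traversals of one switch use different incoming links and different outgoing links, so they demand the same bijection. Therefore

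$$\Pr[\omega\text{ realizes }\Gamma]=\mathrm{wt}(\Gamma):=2^{-|\mathrm{int}(\Gamma)|}.\tag{1}$$

**Definition 4 (Linkage).** A *linkage* to a node set $S$ is a pair of node-disjoint trails that start at $a_1$ and $a_2$, end in $S$, and do not visit $S$ earlier. For a set $B$ of two nodes, $E_B$ is the event that a linkage to $B$ is realized, and $q_B=\Pr[E_B]$.

A configuration realizes at most one linkage to a given set. For $A=\{a_1,a_2\}$ we have $q_A=1$.

**Definition 5 (Unbraided network).** A switching network is *unbraided* if no two link-disjoint trails visit three distinct switches in the same order.

**Theorem 1.** *There is an FPRAS for $q_C$, given an unbraided switching network and a set $C$ of two nodes.*

The algorithm runs a Markov chain in which the two trails can shrink and regrow. The difficulty is that if one trail shrinks too early, the other may take over the route it vacates. Lemma 1 will show that one of the two can always be shortened safely. Throughout this section the network is unbraided.

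### 4.1 The exchange inequality

For disjoint node sets $X$ and $Y$, consider the linkage to $X\cup Y$ that a configuration realizes, if there is one. Define:

- $x$, the probability that it exists and has both ends in $X$;
- $y$, the probability that it exists and has both ends in $Y$;
- $z$, the probability that it exists and has one end in each.

**Lemma 1.** *There is $K\le\mathrm{poly}$ such that $xy\le K^2z^2$ for all disjoint $X,Y$.*

*Proof.* Assume $xy>0$, so that $a_1,a_2\notin X\cup Y$. Put $L=\log(1/xy)$. Consider pairs $(\omega,\omega')$ in which $\omega$ realizes a linkage $(Q_1,Q_2)$ ending in $X$, and $\omega'$ realizes a linkage $(Q_1',Q_2')$ ending in $Y$. Under the uniform measure $\mu$ on all pairs, these have probability $xy$.

*Step 1: exchanging ends.* Cut each of the four trails at its last visit to a node of the other linkage. Such a visit exists because the two linkages start at the same entries. Let $U$ consist of the initial parts of $Q_1,Q_2$, and let $T_1,T_2$ be their final parts. Define $U',T_1',T_2'$ likewise. We call these six objects *blocks*.

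The trail $T_j'$ starts at a node of $Q_{f'(j)}$ for a unique index $f'(j)$. That node occurs in the initial part of $Q_{f'(j)}$, and all later nodes of $T_j'$ avoid $Q_1$ and $Q_2$. Follow $Q_{f'(j)}$ to its first visit to that node, continue along $T_j'$, and keep the other trail of $\omega$. This gives a linkage $O_j$ with one end in each of $X$ and $Y$. It uses only the blocks

$$U,\quad T_j',\quad T_{3-f'(j)}.$$

Symmetrically, $T_i$ starts on $Q'_{f(i)}$, and we obtain a linkage $O_i'$ with one end in each set that uses only

$$U',\quad T_i,\quad T'_{3-f(i)}.$$

*Step 2: self-contacts.* Two blocks from the same configuration can traverse a common switch only where one of the four trails touches itself.

Let $Q$ be one of the four trails, and suppose some switch is traversed by both its initial and its final part. Let $u$ be the first such switch. Let $\Lambda$ be the closed trail that $Q$ runs between its two traversals of $u$. Every switch traversed by both parts lies on $\Lambda$.

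Deleting $\Lambda$ from $Q$ leaves a trail $Q^\circ$. Let $u^-$ and $u^+$ be the first and last switches of $Q^\circ$ that lie on $\Lambda$. Form $Q^\bullet$ from $Q^\circ$ by replacing the part from $u^-$ to $u^+$ with the part of $\Lambda$ from $u^-$ to $u^+$. If $u^-=u^+$, both parts are empty. Then:

- **(a)** The replaced part and its replacement share no switch other than $u^-$ and $u^+$, because the network is unbraided.
- **(b)** The parts of $Q^\circ$ before $u^-$ and after $u^+$ share no switch with $\Lambda$ other than $u^-$ and $u^+$.

If there is no such switch $u$, let $\Lambda$ be empty and put $Q^\circ=Q^\bullet=Q$.

The four trails $Q^\circ$ again form a linkage ending in $X$ and a linkage ending in $Y$. So do the four trails $Q^\bullet$.

*Step 3: an entropy function.* Mark the four cut nodes and all the switches $u,u^-,u^+$. At most 16 nodes are marked. Split the four original trails at every traversal of a marked switch. This gives at most 68 *pieces*, and every trail constructed above is a concatenation of pieces.

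Number the pieces. The *type* of $(\omega,\omega')$ records, for each piece, which of the two configurations it comes from, its first link and its length. It also records $f$, $f'$, and the sequence of piece numbers making up each trail above. There are only polynomially many types. Hence some type is shared by a set $\mathcal E$ of pairs with

$$D^*:=\log\frac1{\mu(\mathcal E)}\le L+\log\mathrm{poly}.\tag{2}$$

Let $\nu$ be the uniform measure on $\mathcal E$. Define $Z_k$ as the trail obtained by following the recorded configuration from the recorded first link of piece $k$, for the recorded length or until an exit. This is defined for every pair, and on $\mathcal E$ it equals piece $k$.

For a set $I$ of piece numbers, put $Z_I=(Z_k)_{k\in I}$. Let $V_I$ be the set of coordinates of $(\omega,\omega')$ that these trails traverse. Thus a switch of $\omega$ and the same switch of $\omega'$ count separately. On $\mathcal E$, no $V_I$ contains a marked switch.

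Let $D(I)$ be the relative entropy of the law of $Z_I$ under $\nu$ with respect to its law under $\mu$. By (1), an outcome of $Z_I$ has $\mu$-probability $2^{-|V_I|}$, so

$$D(I)=\mathbb E_\nu|V_I|-H_\nu(Z_I).$$

By the data processing inequality, $D$ is monotone and $0=D(\varnothing)\le D(I)\le D^*$. Submodularity of entropy gives

$$D(I)+D(J)\le D(I\cup J)+D(I\cap J)\quad\text{whenever }V_I\cap V_J=V_{I\cap J}\text{ on }\mathcal E.\tag{3}$$

Suppose $I$ is the set of pieces of one of the linkages $O_j$ or $O_i'$. The lengths and order of the pieces are fixed, so distinct outcomes of $Z_I$ on $\mathcal E$ give distinct linkages. Each has weight at least $2^{-|V_I|-16}$, and their weights sum to at most $z$. Hence the outcomes that occur on $\mathcal E$ have total $\mu$-probability at most $2^{16}z$. A law supported on a set of $\mu$-probability $\theta$ has relative entropy at least $\log(1/\theta)$. Therefore

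$$D(I)\ge\log(1/z)-16.\tag{4}$$

Let $R^\circ$ and $R^\bullet$ be the sets of pieces of the four trails $Q^\circ$ and the four trails $Q^\bullet$. The same argument, applied to pairs of linkages, gives

$$D(R^\circ),\ D(R^\bullet)\ge L-32.\tag{5}$$

*Step 4: self-contacts cost little.* Put $R=R^\circ\cap R^\bullet$, and let $M$ be the set of pieces of the closed trails $\Lambda$. By (a), inequality (3) applies to $R^\circ$ and $R^\bullet$. With (5) it yields $D(R)\ge 2L-64-D^*$. By (b), it also applies to the disjoint sets $M$ and $R$. Hence

$$D(M)\le D^*-D(R)\le 2(D^*-L)+64\le\log\mathrm{poly}.\tag{6}$$

*Step 5: conclusion.* For a set $\mathcal S$ of blocks, let $F(\mathcal S)$ be the value of $D$ on the pieces of these blocks together with $M$. Distinct blocks share coordinates only within $V_M$, so $F$ is supermodular by (3). Let $\mathcal B$ be the set of all six blocks. By (2) and (6),

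$$F(\mathcal S)+F(\mathcal B\setminus\mathcal S)\le F(\mathcal B)+F(\varnothing)\le L+\log\mathrm{poly}.\tag{7}$$

Write $F(O)$ for the value of $F$ on the three blocks listed for $O$ in Step 1. By (4) and monotonicity, $F(O)\ge\log(1/z)-16$.

Suppose $f(i)=j$ and $f'(j)=i$ for some $i,j$. Then the block sets of $O_j$ and $O_i'$ are complementary, and (7) gives $2\log(1/z)\le L+\log\mathrm{poly}$.

Otherwise $f$ and $f'$ together form a cycle of length four, so both are bijections. Then $O_1$ and $O_2$ share only the block $U$, and together they use every block except $U'$. The symmetric statement holds for $O_1'$ and $O_2'$. Hence

$$\begin{aligned}F(O_1)+F(O_2)&\le F(\mathcal B-U')+F(\{U\}),\\F(O_1')+F(O_2')&\le F(\mathcal B-U)+F(\{U'\}).\end{aligned}$$

Adding these and using (7) twice again gives $2\log(1/z)\le L+\log\mathrm{poly}$. This is the claimed inequality. ∎

### 4.2 Shortening a linkage

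A *tail* for $C=\{c,c'\}$ is a pair $\sigma$ of node-disjoint trails that end at $c$ and $c'$ respectively and do not visit $C$ earlier. Taking $X$ and $Y$ to be the node sets of the two trails defines $x(\sigma)$, $y(\sigma)$ and $z(\sigma)$.

**Lemma 2.** *Summing over all tails for $C$,*

$$\sum_\sigma\mathrm{wt}(\sigma)\le\mathrm{poly}\qquad\text{and}\qquad\sum_\sigma\mathrm{wt}(\sigma)z(\sigma)\le\mathrm{poly}\cdot q_C.$$

*Proof.* Fix the lengths of the two trails and, where the length is positive, the last link. There are polynomially many choices. A configuration determines the predecessor of each link that leaves a switch, so it realizes at most one tail with these data. This proves the first bound.

The event defining $z(\sigma)$ depends only on switches outside $X\cup Y$, so it is independent of the event that $\sigma$ is realized. For the fixed data, the second sum is therefore the probability of realizing both a tail $\sigma$ and a linkage to its node set with one end on each trail of $\sigma$.

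In such a configuration, continue each trail of the linkage along $\sigma$ from the last occurrence of its end node. This gives a linkage to $C$. It is realized after changing at most the two switches where the trails are joined. At most $(n+1)^2|E_C|$ configurations are within two changes of $E_C$, which proves the second bound. ∎

Call a tail *balanced* if $x(\sigma)+y(\sigma)+z(\sigma)\le3(K+1)^2z(\sigma)$.

**Lemma 3.** *Let $\Gamma$ be a linkage to $C$. There is a sequence of balanced tails that starts with two trails of length zero and ends with $\Gamma$, in which each tail arises from the previous one by prepending one link of $\Gamma$.*

*Proof.* Let $X_i$ be the node set of the last $i$ links of the trail ending at $c$, with $X_0=\{c\}$. Define $Y_j$ likewise for $c'$. Write $x_{i,j},y_{i,j},z_{i,j}$ for the corresponding probabilities. We use the following two facts and their mirror images.

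First, enlarging $X$ can only stop a trail earlier, at a node of $X$. So

$$y_{i+1,j}\le y_{i,j}\qquad\text{and}\qquad x_{i+1,j}+z_{i+1,j}\ge x_{i,j}+z_{i,j}.\tag{8}$$

Second, with $K'=3K+2$,

$$x_{i,j+1}\le Kz_{i,j+1}\quad\Longrightarrow\quad x_{i,j}\le K'z_{i,j}.\tag{9}$$

This is clear if $Y_{j+1}=Y_j$. Otherwise $Y_{j+1}=Y_j+w$, and a link leads from $w$ into $Y_j$. Let $r$ be the probability of a linkage to $X_i\cup Y_{j+1}$ with one end in $X_i$ and the other at $w$. Given this event, the second trail continues along that link with probability at least $1/2$. So $r\le2z_{i,j}$. We also have $z_{i,j+1}\le z_{i,j}+r$ and $x_{i,j}\le x_{i,j+1}+r$. Together these give (9).

We now increase $i$ or $j$ one step at a time while maintaining

$$x_{i,j}\le K'(y_{i,j}+z_{i,j})\qquad\text{and}\qquad y_{i,j}\le K'(x_{i,j}+z_{i,j}).\tag{10}$$

This holds at $(0,0)$, where $x_{0,0}=y_{0,0}=0$.

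Suppose both indices can still increase. By Lemma 1, one of $x_{i+1,j+1}$ and $y_{i+1,j+1}$ is at most $Kz_{i+1,j+1}$. In the first case move to $(i+1,j)$. There the first inequality of (10) holds by (9), and the second is preserved by (8). In the second case move to $(i,j+1)$.

Suppose $j$ cannot increase. Then $Y_j$ contains $a_1$ or $a_2$, so $x_{i+1,j}=0$, and moving to $(i+1,j)$ preserves (10) by (8). The case where $i$ cannot increase is symmetric.

Finally, at every visited pair Lemma 1 gives, say, $y\le Kz$. Then (10) gives $x+y+z\le(K'+1)(K+1)z=3(K+1)^2z$. ∎

### 4.3 The algorithm

Let $0<\lambda\le1$. Weights $w_B$, one for each set $B$ of two nodes, are *accurate for $\lambda$* if

$$\tfrac12\le w_B(\lambda+q_B)\le2\qquad\text{for all }B.$$

Put

$$W(\omega)=\sum_{B:\,\omega\in E_B}w_B,\qquad\Xi=\sum_Bw_Bq_B,\qquad\pi(\omega)=\frac{2^{-n}W(\omega)}{\Xi}.$$

Then $W$ can be evaluated in polynomial time, $W\ge w_A\ge1/4$, and $\Xi\le\mathrm{poly}$.

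Consider the lazy Metropolis chain. It picks a uniformly random switch, lets $\omega'$ be the result of changing it, and moves to $\omega'$ with probability $\frac12\min\{1,W(\omega')/W(\omega)\}$. The chain is reversible with respect to $\pi$.

**Lemma 4.** *For accurate weights, the chain has spectral gap at least $1/\mathrm{poly}$.*

*Proof.* For each $C$, each $\alpha\in E_C$ and each configuration $\beta$, we construct a path from $\alpha$ to $\beta$.

Apply Lemma 3 to the linkage $\Gamma$ to $C$ that $\alpha$ realizes. For each successive tail $\sigma$, give the switches in $\mathrm{int}(\sigma)$ their values in $\beta$. Once $\sigma=\Gamma$, do the same for switches $1,\dots,n$ in turn.

Every configuration on the path equals $\beta$ on a set

$$S=\mathrm{int}(\sigma)\cup\{1,\dots,k\}$$

and equals $\alpha$ elsewhere, where $k=0$ unless $\sigma=\Gamma$. After repetitions are omitted, the path has at most $n$ steps, and each step changes one switch.

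Consider a step $\omega\to\omega'$, where $\omega'$ corresponds to $(\sigma,k)$. Let $B$ consist of the first node of each trail of $\Gamma$ that lies on $\sigma$. The parts of $\Gamma$ leading to $B$ traverse no switch of $S$. (If $\sigma=\Gamma$, they have length zero.) Hence $\omega,\omega'\in E_B$.

Every linkage to $B$ has initial parts that form a linkage to the node set of $\sigma$. Since $\sigma$ is balanced,

$$q_B\le3(K+1)^2z(\sigma).\tag{11}$$

Fix $B$ and $C$, and sum over the tails for $C$ that satisfy (11). Lemma 2 gives $(\lambda+q_B)\sum_\sigma\mathrm{wt}(\sigma)\le\mathrm{poly}\cdot(\lambda+q_C)$. By accuracy,

$$w_C\sum_\sigma\mathrm{wt}(\sigma)\le\mathrm{poly}\cdot w_B.\tag{12}$$

Give the path of $(C,\alpha,\beta)$ the mass $w_C4^{-n}/\Xi$. We bound the total mass through a fixed step $\omega\to\omega'$.

Fix $C$, $\sigma$ and $k$. The pair $(\alpha,\beta)$ is determined by $\omega'$ together with the configuration that equals $\alpha$ on $S$ and $\beta$ elsewhere. That configuration realizes $\sigma$, so there are at most $2^n\mathrm{wt}(\sigma)$ such pairs. Now sum over $\sigma$ using (12), and then over $C$, $k$ and $B$. The mass through the step is at most

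$$\mathrm{poly}\cdot\frac{2^{-n}}{\Xi}\sum_{B:\ \omega,\omega'\in E_B}w_B\ \le\ \mathrm{poly}\cdot\min\{\pi(\omega),\pi(\omega')\}.$$

Under these masses, $\alpha$ has law $\pi$, and $\beta$ is uniform and independent of $\alpha$. For any real function $\psi$, the Cauchy–Schwarz inequality along each path gives

$$\mathrm{Var}_\pi\psi\le\mathbb E\big(\psi(\alpha)-\psi(\beta)\big)^2\le\mathrm{poly}\sum_{\omega\sim\omega'}\min\{\pi(\omega),\pi(\omega')\}\big(\psi(\omega)-\psi(\omega')\big)^2.$$

The sum runs over unordered pairs that differ at one switch. It equals $2n$ times the Dirichlet form of the chain, which proves the lemma. ∎

*Proof of Theorem 1.* A lazy reversible chain with spectral gap $\gamma$ is within total variation distance $\eta$ of $\pi$ after $O(\gamma^{-1}\log(1/(\eta\min_\omega\pi(\omega))))$ steps [14, Chapter 12]. Here $\min_\omega\pi(\omega)\ge2^{-n}/\mathrm{poly}$. So accurate weights allow approximate sampling from $\pi$ in polynomial time.

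The variable $w_B\mathbf 1_{E_B}/W$ lies in $[0,1]$ and has mean $\theta_B=w_Bq_B/\Xi$ under $\pi$. We have $\theta_A\ge1/\mathrm{poly}$ and $w_Bq_B=w_A\theta_B/\theta_A$. By Hoeffding's inequality, $\mathrm{poly}/\delta^2$ sufficiently accurate samples give estimates with

$$|\hat q_B-q_B|\le\delta(\lambda+q_B)\qquad\text{for all }B,\tag{13}$$

except with probability $1/(4n+4)$.

Start with $\lambda=1$ and all $w_B=1$. These weights are accurate.

Given accurate weights for $\lambda$, apply (13) with $\delta=1/10$. Then $\lambda/2+\hat q_B$ is within a factor $1\pm1/5$ of $\lambda/2+q_B$. Round its reciprocal to a power of two, changing it by a factor of at most $\sqrt2$. The resulting weights are accurate for $\lambda/2$.

After $n$ rounds, $\lambda=2^{-n}$. Apply (13) with $\delta=\varepsilon/2$ and return $\hat q_C$. If $q_C=0$, no sample lies in $E_C$ and the answer is $0$. Otherwise $q_C\ge2^{-n}=\lambda$, so the error is at most $\varepsilon q_C$. The total failure probability is at most $1/4$. ∎

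## 5 Power indices of path coalitional games

We first express swings as linkages.

**Lemma 5.** *Let $G+st$ be planar and let $g\in E$. In polynomial time one can either establish that $g$ has no swing, or construct an unbraided switching network and a set $C$ of two nodes with $q_C=I_g(1/2)$.*

*Proof.* Loops and edges outside the component of $s$ have no swings and do not affect other edges. So assume that $G$ is connected and loopless. Draw $G+e$ in the plane, where $e=st$ is a new edge.

*The network.* Place a switch at the midpoint of every edge. Around each vertex, join the switch of each incident edge by a link to the switch of the next edge counterclockwise. This is the directed medial graph. Around every switch, incoming and outgoing links alternate.

*It is unbraided.* Suppose two link-disjoint trails visit distinct switches $u,c,d$ in this order. Their parts from $u$ to $c$ form one closed curve, and their parts from $c$ to $d$ form another.

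These four parts begin and end with both outgoing links of $u$, all four links of $c$, and both incoming links of $d$. So none of the parts traverses $u$, $c$ or $d$. At any other switch, a traversal turns between neighbouring links, and two traversals use opposite corners.

Round off these corners. The two curves become simple and meet only at $c$. There they cross, because the incoming links are opposite each other. Two closed curves in the plane cannot cross exactly once, a contradiction.

*Configurations.* If an edge is absent, let its switch continue each walk around the same vertex. If it is present, let the switch pass each walk to the other endpoint. For a set $S'$ of present edges, the closed walks are the boundary curves of a thin neighbourhood of $(V,S')$. By Euler's formula their number is

$$\ell(S')=2\kappa(S')+|S'|-|V|,$$

where $\kappa$ counts components. For $S'\subseteq E$ we have $\kappa(S')-\kappa(S'+e)=1-v(S')$. So for $S\subseteq E-g$,

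$$\ell(S)-\ell(S+e)-\ell(S+g)+\ell(S+e+g)=2\big(v(S+g)-v(S)\big).\tag{14}$$

Follow the four links leaving $e$ and $g$ until each first reaches $e$ or $g$. There are three cases.

- No walk from $e$ reaches $g$. Then the states of $e$ and $g$ contribute additively to $\ell$.
- Exactly one does. Then one walk runs from $e$ to $e$, one from $g$ to $g$, and one in each direction between them. The last two always lie in one closed walk. The first closes on itself or not according to the state of $e$ alone, and the second according to the state of $g$ alone. The contributions are again additive.
- Both do. Then the four walks form one or two closed walks, and changing either state changes this number.

The left side of (14) is nonzero only in the third case. So $S$ is a swing exactly when both walks from $e$ reach $g$. The two walks then share no intermediate switch, since $e$, that switch and $g$ would violate unbraidedness.

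Finally, split each of $e$ and $g$ into two entries and two exits, one for each link end. The network remains unbraided. Let $a_1,a_2$ be the entries obtained from $e$, and let $C$ be the two exits obtained from $g$. Then $E_C$ is the set of swings. ∎

**Theorem 2.** *Let $G$ be undirected with $G+st$ planar, and let $g$ be any edge. There is an FPRAS for each of the following:*

1. *the Banzhaf value of $g$ in the EPCG and in its dual;*
2. *the importance $I_g(p)$, for rational probabilities $p_h\in(0,1)$ given in binary;*
3. *the Shapley value of $g$ in the EPCG and in its dual.*

*Proof.* Part 1 follows from Lemma 5 and Theorem 1.

For part 2, round each $p_h$ to a dyadic rational so that both $p_h$ and $1-p_h$ change by a factor within $1\pm\varepsilon/(8m)$. Polynomially many bits suffice. The probability of every swing then changes by a factor within $1\pm\varepsilon/4$.

Suppose a two-terminal graph connects its terminals with probability $\tau$. Adding an edge of probability $1/2$ in series gives $\tau/2$, and adding it in parallel gives $(1+\tau)/2$. So a probability with $d$ binary digits is realized by a series-parallel graph with at most $d$ edges of probability $1/2$. Substitute such a graph for each $h\ne g$. This preserves the planarity of $G+st$, so part 1 applies.

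For part 3, note that $I_g(\tau)$ is a sum of functions $\phi(\tau)=\tau^k(1-\tau)^{m-1-k}$, one for each swing. Each is unimodal, and

$$\max\phi\le\binom{m-1}{k}^{-1}=m\int_0^1\phi.$$

Divide $[0,1]$ into $P$ equal intervals. The average of $\phi$ over their midpoints differs from $\int\phi$ by at most the total variation of $\phi$ divided by $P$. This is at most $(2m/P)\int\phi$.

Let $P$ be the least power of two with $P\ge8m/\varepsilon$. Then the average of $I_g$ over the midpoints is within a factor $1\pm\varepsilon/4$ of the Shapley value. Estimate each of its $P$ terms by part 2, with relative error $\varepsilon/4$ and failure probability $1/(4P)$. ∎

## 6 A closer look at games without planarity

#BIS is the problem of counting independent sets in a bipartite graph. It is complete for a large class of approximate counting problems [8] and is widely conjectured to have no FPRAS.

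**Proposition 1.** *An FPRAS for the Banzhaf value or for the Shapley value of EPCGs on all undirected multigraphs would give an FPRAS for #BIS.*

*Proof.* Let $H$ be a bipartite graph with $k\ge1$ edges and $N$ independent sets. We may assume that it has no isolated vertices. Add vertices $s$ and $t$. For each edge $ab$, with $a$ on the left, add new edges $sa$ and $bt$. The result has $3k$ edges, which form $k$ edge-disjoint paths $s,a,b,t$.

Every $s$-$t$ cut has at least $k$ edges. The cut with source side $X$ has exactly $k$ if and only if no edge $ab$ has $a\notin X$ and $b\in X$. This says that the left vertices outside $X$ and the right vertices inside $X$ form an independent set. So there are exactly $N$ disconnecting sets of size $k$.

Let $u(\theta)$ be the probability that $s$ and $t$ are disconnected when each edge fails with probability $\theta$. Summing over the $8^k$ edge sets gives

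$$|u(\theta)-N\theta^k|\le2k\,8^k\,\theta^{k+1}.\tag{15}$$

Replace each edge by $d$ parallel copies. Add a new $s$-$t$ path with $\ell+1$ edges, where $\ell=2d(k+1)$, and let $g$ be one of them. Then

$$I_g(\tau)=\tau^\ell\,u\big((1-\tau)^d\big).$$

By (15), the Banzhaf value of $g$ multiplied by $2^{\ell+dk}$ is within $2k\,8^k2^{-d}$ of $N$.

For the Shapley value, put $J_j=\int_0^1\tau^\ell(1-\tau)^{dj}\,d\tau=\ell!\,(dj)!/(\ell+dj+1)!$. Then

$$\frac{J_{k+1}}{J_k}=\prod_{i=1}^d\frac{dk+i}{\ell+dk+1+i}\le2^{-d}.$$

So the Shapley value of $g$ divided by $J_k$ is also within $2k\,8^k2^{-d}$ of $N$. Since $N\ge1$, taking $d=3k+\lceil\log(8k/\varepsilon)\rceil$ makes both relative errors at most $\varepsilon/4$. ∎

## 7 Conclusion

On undirected source–sink planar networks, the Shapley value, the Banzhaf value and the Birnbaum importance of every edge can be estimated to any relative accuracy in randomized polynomial time. The polynomial obtained here has very high degree, and a practical algorithm would need a sharper form of Lemma 1.

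We have not settled planar networks in which $s$ and $t$ share no face, because Lemma 5 fails there. Planar vertex games and the cost-based generalizations of [1] are also left open. Theorem 1 uses unbraidedness only in statement (a) of the proof of Lemma 1, and it is natural to ask whether that assumption can be dropped.
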